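\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{cor}{Corollary}

\title{\textsc{A test for a constant correlation matrix without fourth moments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a fluctuation test for the constancy of Pearson's correlation matrix that needs only finite variances. For stationary, weakly dependent and nondegenerate series, the standardized fluctuation process converges to a vector of independent Brownian bridges, with no further condition on the tails. Under the assumptions of Wied (2017), which include moments of order greater than four, our process is asymptotically equal to his, so no local power is lost. With moments of order $\nu\in(2,4)$, the test attains the optimal detection rate $T^{-(1-2/\nu)}$ up to a factor that may diverge arbitrarily slowly. The results apply to VARMA and GARCH models.
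\end{abstract}

\section{Introduction}

Portfolio variances and hedge ratios are computed from Pearson correlations, so it matters whether these are stable over time. The question makes sense as soon as variances exist. The standard tests, however, need finite fourth moments, which daily returns often appear to lack.

Wied, Kr\"amer and Dehling (2012) compare successively estimated correlations of two series with the full-sample estimate, and Aue et al.\ (2009) treat covariance matrices. Wied (2017) considers the whole correlation matrix. His main theorem gives a Brownian bridge limit for near-epoch dependent data with bounded moments of order greater than four, and he asks whether this moment requirement can be overcome. Later work has added self-normalization (Choi and Shin, 2021) and time-varying means and variances (Dette, Wu and Zhou, 2019; Mies, 2023). To our knowledge, all such limit theorems for Pearson's correlation need at least four moments.

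Heavy tails have been handled by changing the measure of dependence. There are tests based on Spearman's rho (Wied et al., 2014), Kendall's tau (Dehling et al., 2017), the copula (B\"ucher et al., 2014), bounded transformations (D\"urre and Fried, 2019) and angular similarity (Archakov, 2026). Outside special models such as the elliptical one, these tests can miss a change in Pearson's correlation. For changes in location, Aue, Berkes and Horv\'ath (2008) describe how the Brownian limit fails for stable tails. Berkes, Horv\'ath and Schauer (2011) restore it by trimming, for independent errors in a stable domain of attraction, and Bazarova, Berkes and Horv\'ath (2014) treat AR(1) errors. These trimming results are the closest to ours.

We keep Pearson's correlation and lower the moment order to two. The statistic has to be modified for this purpose. We compute correlations on long blocks and downweight the few blocks with large leverage. The Brownian bridge limit then holds for stationary, nondegenerate series without regular variation or any other tail condition, and under weaker dependence conditions than in Wied (2017). It also holds under his assumptions, where the modification is asymptotically invisible. We show that the detection rate is essentially optimal, and that constant first and second moments cannot replace stationarity when fourth moments are absent.

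Several ingredients are borrowed. Inference from block estimates appears in Ibragimov and M\"uller (2010), and block permutations in Kirch (2007). That data-dependent trimming can enforce asymptotic normality for arbitrary tails goes back at least to Hahn and Kuelbs (1988). Our weights are those of a Huber-type scatter estimator (Maronna, 1976), in the form of the leverage reweighting of Cohen et al.\ (2015). The main new step shows that the blocks may be treated as independent although nothing is known about the scale or shape of their distribution. It combines a stability bound for the weights with coupling by discretization (Bradley, 1983), where the cells come from the cutting lemma of discrete geometry.

Section 2 contains the test and its null limit, and Section 3 the power results. Section 4 verifies the assumptions in standard models, and Section 5 concludes. The proofs are in the appendix.

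\section{The Fluctuation Test}

Let $X_t=(X_{1,t},\ldots,X_{p,t})'$, $t\in\mathbb Z$, be observed for $t=1,\ldots,T$, with $p$ fixed. The law of the sequence may depend on $T$, but the constants in the assumptions may not. Put $d=p(p-1)/2$ and let $\rho_t=(\rho_t^{ij})_{i<j}\in\R^d$ contain the correlations of $X_t$. We test
\[
H_0:\ \rho_1=\cdots=\rho_T=:\rho .
\]
We write $|\cdot|$ for the Euclidean and operator norms, $|\cdot|_1$ for the $\ell_1$-norm and $\|\cdot\|_q$ for the $L_q$-norm. Weak convergence in $D([0,1],\R^d)$ is denoted by $\Rightarrow$, and $B^d$ is a vector of $d$ independent standard Brownian bridges.

Let $\hat\rho(\I)$ be the vector of sample correlations of $(X_t)_{t\in\I}$, with an entry set to zero if a sample variance vanishes. With $\hat\rho_k=\hat\rho(\{1,\ldots,k\})$, the process of Wied (2017) is
\[
F_T(s)=\frac{\tau(s)}{\sqrt T}\,(\hat\rho_{\tau(s)}-\hat\rho_T),\qquad \tau(s)=\lfloor 2+s(T-2)\rfloor .
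\]
It cannot have a Brownian limit under second moments alone. For independent multivariate $t_3$ data, for instance, the stable limit theorem and the delta method show that $F_T(1/2)$ has order $T^{1/6}$.

To define the new process, choose integers $K=K_T$ and $N=N_T$ with
\[
K\to\infty,\quad N\to\infty,\quad \log K=o(\log T),\quad \log N=o(\log K).
\]
An example is $K=\lceil\log^2T\rceil$ and $N=\lceil\log K\rceil$. Put $n=\lfloor T/K\rfloor$, $g=\lfloor n/\sqrt K\rfloor$ and $m=n-g$. We use $K$ blocks of length $m$, separated by gaps of length $g$:
\[
\I_k=\{(k-1)n+1,\ldots,(k-1)n+m\},\qquad \xi_k=\sqrt m\,\hat\rho(\I_k),\qquad z_k=(1,\xi_k')'.
\]
For weights $\omega\in(0,1]^K$, the leverage of block $k$ is
\[
h_k(\omega)=\omega_k\,z_k'S(\omega)^{-1}z_k,\qquad
S(\omega)=\operatorname{diag}(0,1,\ldots,1)+\sum_{l=1}^K\omega_lz_lz_l' .
\]
We cap the leverages at $u=(N+\frac1{d+2})^{-1}$, that is, we choose $\omega$ such that
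\begin{equation}\label{weights}
h_k(\omega)\le u\ \text{ for all }k,\qquad h_k(\omega)=u\ \text{ whenever }\omega_k<1 .
\end{equation}
By Lemma \ref{stab} below, these weights exist and are unique if $u(K-1)\ge1$. The fractional part of $1/u$ makes them stable under perturbations. Since $\sum_kh_k\le d+1$, at most $(d+1)/u$ blocks are downweighted. Finally, let
\[
\hat\mu=\frac{\sum_k\omega_k\xi_k}{\sum_k\omega_k},\qquad
Y_k=\sqrt{\omega_k}\,(\xi_k-\hat\mu),\qquad \bar Y=\frac1K\sum_kY_k,\qquad M=I_d+\sum_kY_kY_k',
\]
and
\[
\hat F_T(s)=\frac1{\sqrt K}\sum_{k\le Ks}(Y_k-\bar Y),\qquad \hat E=\frac MK,\qquad G_T=\hat E^{-1/2}\hat F_T .
\]

\begin{assumption}\label{A1}
The expectations and variances of the $X_{i,t}$ are finite and do not depend on $t$, and the variances are positive. The standardized variables $Z_{i,t}$ have uniformly integrable squares.
\end{assumption}

\begin{assumption}\label{A2}
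There are $a>1/2$, $b>0$, $C<\infty$ and a sequence $(V_t)$ with strong mixing coefficients $\alpha_V(l)\le Cl^{-b}$ such that, for all $t$ and $l\ge1$,
\[
\|Z_t-Z_t^{(l)}\|_2\le Cl^{-a},\qquad\text{where } Z_t^{(l)}=\E(Z_t\mid V_{t-l},\ldots,V_{t+l}).
\]
\end{assumption}

Every fixed stationary sequence with finite, positive variances satisfies Assumption \ref{A1}. Assumption \ref{A2} is near-epoch dependence with an arbitrarily slow polynomial mixing rate.

For $1<q\le2$, we say that condition $\mathrm C(q)$ holds if, for some $r>q$,
\[
\sup_{t,T}\E|Z_t|^{2r}<\infty,\qquad a>\frac{(q-1)(r-1)}{r-q},\qquad b>\frac{(q-1)r}{r-q}.
\]
The influence function of the correlations is
$\psi_t=\big(Z_{i,t}Z_{j,t}-\tfrac12\rho^{ij}(Z_{i,t}^2+Z_{j,t}^2)\big)_{i<j}$.

\begin{assumption}\label{A3}
At least one of the following two conditions holds.
\begin{itemize}
\item[\rm(S)] The sequence $(X_t)$ is strictly stationary, and there is $\delta>0$ such that, for large $T$,
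\begin{equation}\label{nondeg}
\inf_{|\lambda|=1,\ x\in\R}\PP\big(|\sqrt m\,\lambda'\hat\rho_m-x|>\delta\big)\ge\delta .
\end{equation}
\item[\rm(L)] Condition $\mathrm C(2)$ holds, and $T^{-1}\Cov(\sum_{t\le Ts}\psi_t)\to sE$ for all $s\in[0,1]$, where $E$ is positive definite.
\end{itemize}
\end{assumption}

Assumptions 1--4 of Wied (2017) imply our Assumptions \ref{A1} and \ref{A2} and the light-tailed case (L). Indeed, $\mathrm C(2)$ consists of his moment and dependence conditions, and under $H_0$ the vector $\psi_t$ is a linear image, of full rank, of his vector of centered moments.

Case (S) is the new one. Condition \eqref{nondeg} takes the place of positive definiteness of $E$, a matrix which need not exist here. It only excludes that a linear combination of sample correlations concentrates faster than at the rate $m^{-1/2}$. Section 4 gives a general criterion for it.

\begin{theorem}\label{main}
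Under $H_0$ and Assumptions \ref{A1}--\ref{A3}, as $T\to\infty$,
\[
\hat E^{-1/2}\hat F_T\ \Rightarrow\ B^d .
\]
\end{theorem}

In case (S), neither $\hat E$ nor the sample correlations need to converge in distribution under any normalization.

Our test statistic is $\hat A_T=\sup_s|G_T(s)|_1$. For $0<\alpha<1$, we compare it with the $(1-\alpha)$-quantile $c_\alpha$ of $\sup_s|B^d(s)|_1$, which is the critical value used by Wied (2017).

\begin{cor}\label{level}
Under the conditions of Theorem \ref{main}, $\PP(\hat A_T>c_\alpha)\to\alpha$. If \eqref{nondeg} is omitted from {\rm(S)}, then still $\limsup_T\PP(\hat A_T>c_\alpha)\le\alpha$.
\end{cor}

\section{Local Power}

We consider alternatives of the form
\begin{equation}\label{alt}
\rho_t=\rho+\Delta_T\,\gamma(t/T),\qquad t=1,\ldots,T,
\end{equation}
where $\Delta_T>0$ is bounded and $\gamma:[0,1]\to\R^d$ is bounded and Riemann integrable. Put $\Lambda(s)=\int_0^s\gamma-s\int_0^1\gamma$. The first result shows that nothing is lost when the tails are light.

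\begin{theorem}\label{equiv}
Let \eqref{alt} hold with $\Delta_T=T^{-1/2}$. Under Assumptions \ref{A1}, \ref{A2} and {\rm(L)}, all weights equal one with probability tending to one, and
\[
\sup_s|\hat F_T(s)-F_T(s)|\to_p0,\qquad \hat E\to_pE,\qquad G_T\Rightarrow B^d+E^{-1/2}\Lambda .
\]
\end{theorem}

For $\gamma=0$ this contains Theorem 1 of Wied (2017). In general, $\hat A_T$ differs by $o_p(1)$ from his statistic, computed with any consistent estimator of $E$.\footnote{The drift of $F_T$ is $\Lambda$. This agrees with the proof of Theorem 3 in the arXiv version of Wied (2017); the statement there has an additional factor $E^{1/2}$.}

The next result needs neither fourth moments nor Assumption \ref{A3}.

\begin{theorem}\label{power}
Let \eqref{alt} hold with $\Lambda\not\equiv0$, together with Assumptions \ref{A1} and \ref{A2}. Then $\hat A_T\to_p\infty$ in each of the following cases.
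\begin{itemize}
\item[\rm(i)] $\liminf_T\Delta_T>0$.
\item[\rm(ii)] $\Delta_T(T/N)^{1-2/\nu}\to\infty$ for some $\nu\in(2,4]$, and either $\mathrm C(\nu/2)$ holds or the $X_t$ are independent with $\sup_{t,T}\E|Z_t|^\nu<\infty$.
\end{itemize}
\end{theorem}

The test does not use $\nu$, and $N$ may diverge arbitrarily slowly. Thus every sequence with $\Delta_TT^{1-2/\nu}\to\infty$ is detected for a suitable $N$. A contamination argument in the tradition of Bahadur and Savage (1956) shows that no test does better.

\begin{theorem}\label{lower}
Let $2<\nu<4$. Each of the following is realized by independent observations that satisfy Assumption \ref{A1} and $\sup_{t,T}\E|Z_t|^\nu<\infty$.
\begin{itemize}
\item[\rm(i)] Given $\Delta_T=o(T^{-(1-2/\nu)})$, the correlation $\rho_t^{12}$ jumps from $\Delta_T$ to $-\Delta_T$ at time $\lfloor T/2\rfloor$. Yet the law of the sample is within $o(1)$, in total variation, of that of an i.i.d.\ standard normal sample.
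\item[\rm(ii)] Given $\kappa>0$, the hypothesis $H_0$ holds. Yet the law of the sample is within $o(1)$ of that of an independent normal sample in which $\rho_t^{12}$ jumps from $-\kappa/\sqrt T$ to $\kappa/\sqrt T$ at time $\lfloor T/2\rfloor$.
\end{itemize}
\end{theorem}

Part (ii) explains why (S) asks for stationarity. A test that is uniformly valid under constant first and second moments and bounded $\nu$-th moments has trivial power against these Gaussian local alternatives.

\section{Application to Models for Stock Returns}

Suppose that $X_t=f(\varepsilon_t,\varepsilon_{t-1},\ldots)$ with i.i.d.\ innovations, that the model does not depend on $T$, and that the variances are finite and positive. Following Wu (2005), let $X_t^*$ and $\psi_t^*$ be obtained by replacing $\varepsilon_0$ with an independent copy $\varepsilon_0^*$.

\begin{theorem}\label{crit}
Assume $\sum_{t\ge0}\|X_t^*-X_t\|_2<\infty$ and put $D=\sum_{t\ge0}(\psi_t^*-\psi_t)$. If $\PP(\lambda'D\ne0)>0$ for every $\lambda\ne0$, then \eqref{nondeg} holds.
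\end{theorem}

For i.i.d.\ data, the condition says that the components of $\psi_0$ are linearly independent. When fourth moments exist, this is exactly positive definiteness of $E$.

\begin{cor}\label{models}
Let the $\varepsilon_t\in\R^p$ be i.i.d.\ with mean zero, unit variances and a Lebesgue density. Then $G_T\Rightarrow B^d$ in the following models.
\begin{itemize}
\item[\rm(i)] $X_t=\mu+\sum_{j\ge0}A_j\varepsilon_{t-j}$, where $A_0$ is nonsingular and $|A_j|$ decays geometrically.
\item[\rm(ii)] $X_{i,t}=\sigma_{i,t}\varepsilon_{i,t}$, the stationary solution of
$\sigma_{i,t}^2=\kappa_{i0}+\kappa_{i1}X_{i,t-1}^2+\kappa_{i2}\sigma_{i,t-1}^2$,
where $\kappa_{i0}>0$, $\kappa_{i1},\kappa_{i2}\ge0$, $\kappa_{i1}+\kappa_{i2}<1$, and the density is positive everywhere.
\end{itemize}
\end{cor}

Part (i) covers causal VARMA models. It includes the $t_3$ designs that Wied (2017) simulates outside the scope of his theorem. Part (ii) covers GARCH(1,1) with constant conditional correlations on the whole region where the variances are finite.

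\section{Conclusion}

A constant Pearson correlation matrix can be tested with Brownian bridge critical values under second moments, with no asymptotic cost when higher moments exist. Our results are for fixed dimension and constant variances. We report no simulations, and convergence may be slow because $K$ and $N$ grow slowly. Their choice in finite samples remains to be studied.

\appendix
\section{Appendix}

Throughout, $T$ is large and $C,c$ are positive constants that may change from line to line. Symmetric matrices are compared in the Loewner order. Note that $u\to0$, $uK\to\infty$, $Km/T\to1$, and that $m$ and $g$ are $T^{1-o(1)}$.

The matrix $M$ is a Schur complement in $S=S(\omega)$. Hence $\det S=(\sum_l\omega_l)\det M$ and, for $v=(y_0,y')'$,
\begin{equation}\label{schur}
v'S^{-1}v=\frac{y_0^2}{\sum_l\omega_l}+|M^{-1/2}(y-y_0\hat\mu)|^2 .
\end{equation}
In particular, adding a common vector to all $\xi_k$ changes neither the weights nor the $Y_k$. With $x_k=M^{-1/2}Y_k$, we have
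\begin{equation}\label{scores}
G_T(s)=\sum_{k\le Ks}(x_k-\bar x),\qquad |x_k|^2\le u,\qquad \sum_kx_kx_k'=I_d-M^{-1},\qquad K|\bar x|^2\le\frac{(d+1)^2}{uK}.
\end{equation}
The last bound holds because $\sum_kx_k=\sum_k(1-\sqrt{\omega_k})x_k$, and this sum has at most $(d+1)/u$ nonzero terms.

We write $G[\xi]$ for the process $G_T$ computed from points $\xi=(\xi_1,\ldots,\xi_K)$. The first lemma is deterministic.

\begin{lemma}\label{stab}
For any $\xi_1,\ldots,\xi_K\in\R^d$, \eqref{weights} has exactly one solution $\omega$. If $\xi^*$ is a second configuration with
\begin{equation}\label{close}
\sqrt{\omega_k}\,|M^{-1/2}(\xi_k^*-\xi_k)|\le K^{-7}\quad\text{for all }k,
\end{equation}
then $\sup_s|G[\xi^*](s)-G[\xi](s)|\le C/K$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
\emph{Existence.} As in Barthe (1998), consider
\[
\Phi(t)=\log\det S(e^{t_1},\ldots,e^{t_K})-u\sum_kt_k,\qquad t\in(-\infty,0]^K .
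\]
Since $\det S(\omega)\ge\max_k\omega_k$ and $u(K-1)\ge1$, we have $\Phi(t)\ge u\max_k|t_k|$. So a minimizer exists. It satisfies \eqref{weights} because $\partial\Phi/\partial t_k=h_k-u$.

\emph{Comparison.} Let $0\le\epsilon\le K^{-4}$ and $w,\tilde w\in(0,1]^K$. Suppose that $h_k(w)\ge u-\epsilon$ and $h_k(\tilde w)\le u+\epsilon$ whenever $\tilde w_k>w_k$. With $\ell_k=\log(\tilde w_k/w_k)$, we claim that
\begin{equation}\label{compare}
\ell:=\max_k\ell_k\le K^3\epsilon .
\end{equation}
For $\epsilon=0$ this gives uniqueness.

Assume $\ell>0$. By the pigeonhole principle, there is $\ell_*\ge0$ such that $\mathcal A=\{k:\ell_k>\ell_*\}$ is nonempty and $\ell_k\ge\ell_*+\ell/K$ on $\mathcal A$. Put $P=\sum_{k\in\mathcal A}w_kz_kz_k'$ and $Q=S(w)-P$, and define $\tilde P,\tilde Q$ likewise. With $\theta=\min(\ell/K,1)$,
\[
\tilde P\ge e^{\ell_*}(1+\theta)P,\qquad \tilde Q\le e^{\ell_*}Q .
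\]
The function $\tr(P(P+Q)^{-1})=d+1-\tr(Q(P+Q)^{-1})$ is decreasing in $Q$, increasing in $P$ and homogeneous of degree zero. Let $p_0,\ldots,p_d\in[0,1]$ be the eigenvalues of $P(P+Q)^{-1}$. Then $\sum_ip_i\ge(u-\epsilon)|\mathcal A|$ and
\[
(u+\epsilon)|\mathcal A|\ge\tr\big(\tilde P(\tilde P+\tilde Q)^{-1}\big)\ge\sum_i\frac{(1+\theta)p_i}{1+\theta p_i}\ge\sum_ip_i+\frac\theta2\sum_ip_i(1-p_i).
\]
Thus $\big|\sum_ip_i-u|\mathcal A|\big|\le K\epsilon$ and $\theta\sum_ip_i(1-p_i)\le4K\epsilon$.

Rounding each $p_i$ to $0$ or $1$ gives an integer $j\in\{0,\ldots,d+1\}$ with $|\sum_ip_i-j|\le2\sum_ip_i(1-p_i)$. On the other hand, since $|\mathcal A|\ge1$,
\[
\big|u|\mathcal A|-j\big|=u\Big||\mathcal A|-jN-\frac j{d+2}\Big|\ge\frac u{d+2}.
\]
Hence $\sum_ip_i(1-p_i)\ge u/(4d+8)$, and $\theta\le16(d+2)K\epsilon/u\le K^2\epsilon<1$. This proves \eqref{compare}.

\emph{Stability of the weights.} Stars refer to the second configuration. The vectors $\sqrt{\omega_k}S^{-1/2}z_k$ have norm at most one. By \eqref{schur} and \eqref{close}, they move by at most $K^{-7}$ when $z_k$ is replaced by $z_k^*$. So $|S^{-1/2}S^*(\omega)S^{-1/2}-I_{d+1}|\le3K^{-6}$, and
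\[
|h_k^*(\omega)-h_k(\omega)|\le\epsilon:=CK^{-6}.
\]
Let $\log\omega^*$ minimize $\Phi^*$ subject to $t_k\le0$ and $|t_k-\log\omega_k|\le1$ for all $k$. If $\omega_k^*>\omega_k$, then $h_k^*(\omega^*)\le u$ by minimality, and $h_k^*(\omega)\ge u-\epsilon$ because $\omega_k<1$. If $\omega_k^*<\omega_k$, then $h_k^*(\omega^*)\ge u$ and $h_k^*(\omega)\le u+\epsilon$. Applying \eqref{compare} in both directions gives $|\log(\omega_k^*/\omega_k)|\le CK^{-3}$. The additional constraints are therefore inactive, and $\omega^*$ solves \eqref{weights} for $\xi^*$.

\emph{Stability of the process.} We have $\sum_k\omega_k^*\ge K/2$ and
\[
\Big(\sum_k\omega_k^*\Big)(\hat\mu^*-\hat\mu)=\sum_k\omega_k^*(\xi_k^*-\xi_k)+\sum_k(\omega_k^*-\omega_k)(\xi_k-\hat\mu).
\]
Hence $|M^{-1/2}(\hat\mu^*-\hat\mu)|\le CK^{-3}$, and so $|M^{-1/2}(Y_k^*-Y_k)|\le CK^{-3}$. It follows that $\vartheta:=|M^{-1/2}(M^*-M)M^{-1/2}|\le CK^{-2}$.

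We need a bound for the square roots that is free of condition numbers (compare Mathias, 1997). Let $e$ and $f$ be unit eigenvectors of $M^{*1/2}$ and $M^{1/2}$, with eigenvalues $\sigma^*$ and $\sigma$. Then
\[
|e'(I_d-M^{*-1/2}M^{1/2})f|=\frac{|e'(M^*-M)f|}{\sigma^*(\sigma^*+\sigma)}\le\frac{\vartheta\,|M^{1/2}e|\,\sigma}{\sigma^*(\sigma^*+\sigma)}\le2\vartheta ,
\]
because $M\le2M^*$. So $|I_d-M^{*-1/2}M^{1/2}|\le2d\vartheta$, and $|x_k^*-x_k|\le CK^{-2}$. Summation over $k$ finishes the proof.
\end{proof}

\begin{lemma}\label{local}
Under Assumptions \ref{A1} and \ref{A2}, there are $c_0>0$ and random vectors $\tilde\xi_k$, with finitely many values in $[-\sqrt m,\sqrt m]^d$, such that for every $k$
\[
\PP(|\xi_k-\tilde\xi_k|>T^{-c_0})\le T^{-c_0},
\]
and the strong mixing coefficient between $(\tilde\xi_1,\ldots,\tilde\xi_{k-1})$ and $\tilde\xi_k$ is at most $T^{-c_0}$.
\end{lemma}

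\begin{proof}
Let $f$ be bounded and Lipschitz. Approximating $Z_s$ and $Z_t$ with windows of radius $\lfloor|t-s|/3\rfloor$ gives $|\Cov(f(Z_s),f(Z_t))|\le C|t-s|^{-\min(a,b)}$ for $s\ne t$. Thus
\begin{equation}\label{lln}
\mathsf{Var}\Big(\frac1m\sum_{t\in\I_k}f(Z_t)\Big)\le Cm^{-c}.
\end{equation}
By uniform integrability, we can clip all $Z_{i,t}$ at a fixed level with $L_2$-error at most $0.1$. The clipped variables have means in $[-0.1,0.1]$ and second moments at least $0.81$. Clipping does not increase a sample variance. So by \eqref{lln}, with probability $1-O(m^{-c})$, all $p$ sample variances of $Z$ on $\I_k$ are at least $1/4$.

Let $l=\lfloor g/3\rfloor$. Define $\tilde\xi_k$ like $\xi_k$, but from the $Z_t^{(l)}$, and round its entries towards zero to multiples of $1/T$. A sample correlation is the inner product of two centered and normalized vectors, and $\big|y/|y|-\tilde y/|\tilde y|\big|\le2|y-\tilde y|/|y|$, with $0/0=0$. On the event above, therefore,
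\[
|\xi_k-\tilde\xi_k|^2\le C\sum_{t\in\I_k}|Z_t-Z_t^{(l)}|^2+CT^{-2}.
\]
The sum has expectation at most $T^{1-2a+o(1)}$, and $a>1/2$. Markov's inequality gives the first claim. The mixing coefficient is at most $\alpha_V(l)\le T^{-b+o(1)}$.
\end{proof}

The next proof uses the weighted \emph{cutting lemma} (Chazelle and Friedman, 1990; see also Matou\v sek, 1992). Given finitely many hyperplanes in $\R^d$ with nonnegative weights, and $R\ge1$, one can cover $\R^d$ by at most $C_dR^d$ closed, full-dimensional, possibly unbounded simplices such that the hyperplanes meeting the interior of any one simplex carry at most a fraction $1/R$ of the total weight.

\begin{lemma}\label{couple}
Under Assumptions \ref{A1} and \ref{A2}, on an extended probability space there are independent vectors $\xi_1^\circ,\ldots,\xi_K^\circ$, with $\xi_k^\circ$ distributed as $\xi_k$, such that $\sup_s|G[\xi](s)-G[\xi^\circ](s)|\to_p0$.
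\end{lemma}

\begin{proof}
Let the pairs $(\xi_k^\circ,\eta_k)$ be independent, the $k$-th distributed as $(\xi_k,\tilde\xi_k)$. Their joint law with the data is specified in Step 2.

\emph{Step 1: the cells.} Fix $k$. Consider the vectors $(1,\eta_l')'$, $l\ne k$, together with the last $d$ unit vectors of $\R^{d+1}$. In any basis chosen from them, the coordinates of $(1,x')'$ are affine functions of $x\in\R^d$. Let $\mathcal B_k$ be the set of all functions obtained in this way. It has at most $CK^{d+1}$ elements and is independent of $\eta_k$.

Put $\epsilon=K^{-8}$. Take the levels $\pm T^{-2}((1+\epsilon)^j-1)$, $j=0,1,\ldots$, up to the first whose modulus exceeds $T^2$. Let $\mathcal H_k$ consist of the hyperplanes on which a nonconstant $\beta\in\mathcal B_k$ equals one of these levels. Then $|\mathcal H_k|\le L$ for a deterministic $L=T^{o(1)}$.

Only finitely many hyperplanes can occur in $\mathcal H_k$. Give each its probability of occurrence as weight, so that the total weight is at most $L$. The cutting lemma with $R=K^2L$ yields $T^{o(1)}$ cells. Let $\iota_k(x)$ be the index of the first cell containing $x$.

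By independence, with probability at least $1-K^{-2}$, no member of $\mathcal H_k$ meets the interior of cell $\iota_k(\eta_k)$. In that case each $\beta\in\mathcal B_k$ with $|\beta(\eta_k)|\le T^2$ stays between two consecutive levels on this cell. Hence, for these $\beta$,
\begin{equation}\label{cell}
|\beta(x)-\beta(\eta_k)|\le\epsilon\,(|\beta(\eta_k)|+T^{-2})\quad\text{whenever }\iota_k(x)=\iota_k(\eta_k).
\end{equation}
With probability at least $1-1/K$, this holds for all $k$.

\emph{Step 2: the coupling.} If a variable takes at most $J$ values, its joint law with another variable is within $J$ times their mixing coefficient of the product law, in total variation. By Lemma \ref{local} and induction, the law of $(\iota_k(\tilde\xi_k))_{k\le K}$ is within $KT^{o(1)-c_0}=o(1)$ of the product of its marginals. This product is the law of $(\iota_k(\eta_k))_{k\le K}$. We can therefore couple the pairs with the data so that, with probability tending to one, $\iota_k(\tilde\xi_k)=\iota_k(\eta_k)$ for all $k$.

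\emph{Step 3: points in the same cells give almost the same process.} Work on the events of Steps 1 and 2, and let $\omega,S,M$ belong to the configuration $\eta$. By \eqref{weights} and \eqref{schur}, every weight is at least $u/(1+4dm)\ge T^{-2}$.

Put $v_l=\sqrt{\omega_l}(1,\eta_l')'$ for $l\le K$. Let $v_{K+1},\ldots,v_{K+d}$ be the last $d$ unit vectors, with weights one. Then $S=\sum_{l\le K+d}v_lv_l'$ and $|S^{-1/2}v_l|\le1$.

Fix $k\le K$. Among the $v_l$ with $l\ne k$, choose a basis with maximal absolute determinant. By Cramer's rule, each of these vectors has coordinates in $[-1,1]$ in this basis. Since $h_k\le1/2$, we have $v_kv_k'\le\sum_{l\ne k}v_lv_l'$. So the coordinates of $v_k$ are bounded by $\sqrt{K+d}$.

The coordinate of $v_k$ along a basis vector $v_i$ equals $\sqrt{\omega_k/\omega_i}\,\beta_i(\eta_k)$ with $\beta_i\in\mathcal B_k$. In particular, $|\beta_i(\eta_k)|\le T\sqrt{K+d}\le T^2$. By \eqref{cell}, the coordinates of $\sqrt{\omega_k}(0,(\tilde\xi_k-\eta_k)')'$ are at most $\epsilon(\sqrt{K+d}+1)$ in modulus. Now \eqref{schur} gives
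\[
\sqrt{\omega_k}\,|M^{-1/2}(\tilde\xi_k-\eta_k)|\le(d+1)\,\epsilon\,(\sqrt{K+d}+1)\le K^{-7}.
\]
By Lemma \ref{stab}, $G[\tilde\xi]$ and $G[\eta]$ differ by at most $C/K$.

Finally, with probability at least $1-2KT^{-c_0}$, all $|\xi_k-\tilde\xi_k|$ and $|\xi_k^\circ-\eta_k|$ are at most $T^{-c_0}\le K^{-7}$. As $M\ge I_d$ for every configuration, Lemma \ref{stab} also applies to these two pairs of configurations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{level}]
Case (L) is Theorem \ref{equiv} with $\gamma=0$, which is proved below. Suppose that $(X_t)$ is stationary. By Lemma \ref{couple}, it suffices to study $G[\xi^\circ]$, where the $\xi_k^\circ$ are i.i.d. All quantities now refer to this configuration.

We use the limit theorem for sampling without replacement. Let $y_1,\ldots,y_K\in\R^d$ be a deterministic array with $\sum_ky_k=0$, $\max_k|y_k|\to0$ and $\sum_ky_ky_k'\to\Gamma$. For a uniform random permutation $\pi$,
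\begin{equation}\label{perm}
\sum_{k\le Ks}y_{\pi(k)}\Rightarrow\Gamma^{1/2}B^d(s).
\end{equation}
The finite-dimensional limits follow from Hoeffding (1951) and the Cram\'er--Wold device. Tightness of each coordinate follows from Billingsley (1968, Theorem 24.1). For a coordinate with vanishing limit variance, apply Doob's inequality to the martingale $(K-j)^{-1}\sum_{k\le j}y_{\pi(k)}$, $j\le K/2$, and to its time reversal.

By uniqueness, permuting the $\xi_k^\circ$ permutes the weights and the $x_k$. Given the unordered sample, the vectors $y_k=x_k-\bar x$ are thus in uniformly random order. By \eqref{scores}, $\max_k|y_k|\le2\sqrt u\to0$ and
\[
\Gamma_T:=\sum_ky_ky_k'=I_d-M^{-1}-K\bar x\bar x'=I_d-M^{-1}+o(1).
\]

Assume \eqref{nondeg}. Slabs form a Vapnik--Chervonenkis class, so their empirical frequencies converge uniformly, also over the underlying laws. With probability tending to one, therefore, at least $\delta K/2$ of the $\xi_k^\circ$ lie at distance more than $\delta$ from any hyperplane. On this event, for all unit vectors $\lambda$,
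\[
\lambda'M\lambda\ge\sum_{k:\,\omega_k=1}\big(\lambda'(\xi_k^\circ-\hat\mu)\big)^2\ge\delta^2\Big(\frac{\delta K}2-\frac{d+1}u\Big)\to\infty .
\]
Hence $\Gamma_T\to_pI_d$. Applying \eqref{perm} conditionally proves the theorem. The first part of the corollary follows because $\sup_s|B^d(s)|_1$ has a continuous distribution.

Without \eqref{nondeg}, we still have $0\le\Gamma_T\le I_d$. Every subsequence then has a further subsequence along which $G_T\Rightarrow\Gamma^{1/2}B^d$, with a random $\Gamma\le I_d$ independent of $B^d$. Adding $(I_d-\Gamma)^{1/2}$ times an independent copy of $B^d$ gives a process with the law of $B^d$. By Anderson's (1955) inequality, shifting a centered Gaussian process cannot increase the probability of a symmetric convex set. Therefore $\PP(\sup_s|\Gamma^{1/2}B^d(s)|_1\ge c_\alpha)\le\alpha$, and the portmanteau theorem gives the second part.
\end{proof}

For the power results, let $U_t$ be the vector with entries $Z_{i,t}$, $Z_{i,t}^2-1$ and $Z_{i,t}Z_{j,t}-\rho^{ij}$. A bar with subscript $\I$ denotes an average over $\I$. The vector $\hat\rho(\I)$ is a bounded function of $\bar U_\I$. This function is smooth near zero, and its derivative at zero maps $U_t$ to $\psi_t$. Hence
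\begin{equation}\label{taylor}
|\hat\rho(\I)-\rho-\bar\psi_\I|\le C\min(|\bar U_\I|,|\bar U_\I|^2).
\end{equation}
We also need a version of the maximal inequality of McLeish (1975).

\begin{lemma}\label{maxineq}
Under Assumptions \ref{A1}, \ref{A2} and $\mathrm C(q)$, for every finite set $\I\subset\mathbb Z$,
\[
\Big\|\max_j\Big|\sum_{t\in\I,\,t\le j}(U_t-\E U_t)\Big|\Big\|_q\le C|\I|^{1/\bar q},\qquad \bar q=\min(q,2).
\]
Under $\mathrm C(2)$, the bound also holds for some $q\in(2,4)$. For $1<q\le2$, it holds as well for independent observations with $\sup_{t,T}\E|Z_t|^{2q}<\infty$.
\end{lemma}

\begin{proof}
The independent case follows from the inequalities of Doob and Burkholder. Otherwise, let $1<q<r$. Replacing $Z_t$ by $Z_t^{(l)}$ changes $U_t$ by $O(l^{-a})$ in $L_1$ and by $O(1)$ in $L_r$. By interpolation, the change is $O(l^{-a(r-q)/(q(r-1))})$ in $L_q$.

Write $W_t=U_t-\E U_t$ and $\E_j=\E(\cdot\mid V_s,\ s\le j)$. For a variable $W$ whose mixing coefficient with a $\sigma$-field $\mathcal F$ is $\alpha_0$, one has $\|\E(W\mid\mathcal F)-\E W\|_q\le6\alpha_0^{1/q-1/r}\|W\|_r$ (Davidson, 1994, Theorem 14.2). Using windows of radius $\lfloor l/2\rfloor$, we obtain
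\[
\|\E_{t-l}W_t\|_q+\|W_t-\E_{t+l}W_t\|_q\le Cl^{-\theta},\qquad \theta=\frac{r-q}q\min\Big(\frac a{r-1},\frac br\Big).
\]
Condition $\mathrm C(q)$ gives $\theta>1-1/\bar q$. Under $\mathrm C(2)$, this persists for $q$ slightly above $2$. Now decompose
\[
W_t=(\E_{t+1}-\E_{t-1})W_t+\sum_{l=1,2,4,\ldots}\big\{(\E_{t+2l}-\E_{t+l})W_t+(\E_{t-l}-\E_{t-2l})W_t\big\}.
\]
Each of these terms forms a martingale difference sequence along every residue class of $t$ modulo $2l$, with $l=1$ for the first term. Apply the inequalities of Doob and Burkholder in each class, and H\"older's inequality across classes. Level $l$ contributes at most $C|\I|^{1/\bar q}l^{1-1/\bar q-\theta}$, which is summable over dyadic $l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{equiv}]
Subtract $\sqrt m\rho$ from every $\xi_k$, and take $q\in(2,4)$ from Lemma \ref{maxineq}. Since $\E U_t=O(T^{-1/2})$, that lemma also holds without centering for $\I\subset\{1,\ldots,T\}$. By \eqref{taylor} and $\min(x,x^2)^2\le x^q$,
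\begin{equation}\label{lin}
\|\xi_k\|_q\le C,\qquad \|\xi_k-\sqrt m\,\bar\psi_{\I_k}\|_2\le Cm^{1/2-q/4}\le T^{-c}.
\end{equation}
The gaps contain at most $T/\sqrt K$ indices, so their maximal partial sum is $o(\sqrt T)$ in $L_q$. Moreover, $0\le\tau(s)-n\lfloor Ks\rfloor\le2n$. The sums over these remaining indices are, uniformly in $s$, of order $K^{1/q}\sqrt n=o(\sqrt T)$ in $L_q$. Therefore
\begin{equation}\label{sums}
\Big\|\sup_s\Big|\frac1{\sqrt K}\sum_{k\le Ks}\xi_k-\frac1{\sqrt T}\sum_{t\le\tau(s)}\psi_t\Big|\Big\|_2\to0 .
\end{equation}
In particular, $K^{-1/2}\sum_{k\le Ks}\E\xi_k\to\int_0^s\gamma$ uniformly in $s$. Also, $\max_k|\E\xi_k|\to0$ by \eqref{lin}.

Let $f_1,f_2$ have supremum norms and Lipschitz constants at most $L$. Lemma \ref{local} gives
\begin{equation}\label{cov}
|\Cov(f_1(\xi_k),f_2(\xi_l))|\le CL^2T^{-c_0},\qquad k\ne l.
\end{equation}
Clipping the entries of $\xi_k$ at $L=T^{c_0/4}$ causes an $L_2$-error of order $L^{1-q/2}$. Hence $|\Cov(\xi_k,\xi_l)|\le T^{-c}$ for $k\ne l$. As $K=T^{o(1)}$, \eqref{sums} and (L) imply
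\[
K^{-1}\sum_{k\le Ks}\Cov(\xi_k)\to sE .
\]
The products $\xi_k\xi_k'$ are uniformly integrable by \eqref{lin}. Clipping at a fixed level and using \eqref{cov} shows that $K^{-1}\sum_k\xi_k\xi_k'\to_pE$ and $K^{-1}\sum_k\xi_k\to_p0$.

With all weights equal to one, we thus have $M/K\to_pE$. Since $\max_k|\xi_k|=O_p(K^{1/q})$, \eqref{schur} then gives $\max_kh_k=O_p(K^{2/q-1})=o_p(u)$. By uniqueness, these are the actual weights with probability tending to one, and $\hat E\to_pE$.

The same conclusions hold for the independent copies $\xi_k^\circ$. For them, the functional central limit theorem under Lyapunov's condition yields $G[\xi^\circ]\Rightarrow B^d+E^{-1/2}\Lambda$. Lemma \ref{couple} transfers this limit to $G_T$.

Finally, \eqref{taylor}, Lemma \ref{maxineq} and a dyadic decomposition give
\[
\E\max_{j\le T}\Big|j(\hat\rho_j-\rho)-\sum_{t\le j}\psi_t\Big|\le C\,\E\max_{j\le T}\frac1j\Big|\sum_{t\le j}U_t\Big|^2\le C\log T .
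\]
Together with \eqref{sums}, this shows that $\sup_s|\hat F_T(s)-F_T(s)|\to_p0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
Let $\gamma_k$ be the average of $\gamma(t/T)$ over $\I_k$, and define $e_k$ by $\hat\rho(\I_k)=\rho+\Delta_T(\gamma_k+e_k)$. We first show that
\begin{equation}\label{noise}
\max_j\Big|\sum_{k\le j}e_k\Big|+\sum_{k:\,\omega_k<1}|e_k|+\Big(\sum_k|e_k|^2\Big)^{1/2}=o_p(K).
\end{equation}
In case (i), \eqref{lln} and uniform integrability give $\max_k\E|\bar U_{\I_k}-\E\bar U_{\I_k}|\to0$. Sample correlations are bounded, so $\max_k\E|e_k|\to0$. This implies \eqref{noise}.

In case (ii), we may assume $\Delta_T\to0$, by (i) and a subsequence argument. Put $q=\nu/2$ and write $\Delta_Te_k=\zeta_k+r_k$, where $\zeta_k=\bar\psi_{\I_k}-\E\bar\psi_{\I_k}$. By \eqref{taylor} and Lemma \ref{maxineq},
\[
\E|r_k|\le C\,\E|\bar U_{\I_k}|^q\le C(\Delta_T^q+m^{1-q})=o(\Delta_T)
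\]
uniformly in $k$. The same lemma shows that $\max_j|\sum_{k\le j}\zeta_k|$ and $(\sum_k|\zeta_k|^q)^{1/q}$ are $O_p(KT^{-(1-1/q)})$. The latter quantity bounds $(\sum_k|\zeta_k|^2)^{1/2}$. At most $CN$ weights are below one, so H\"older's inequality gives
\[
\sum_{k:\,\omega_k<1}|\zeta_k|=O_p\big(K(N/T)^{1-1/q}\big)=o_p(K\Delta_T).
\]
This proves \eqref{noise} in case (ii).

Subtract $\sqrt m\rho$ from the $\xi_k$ and put $\Delta'=\sqrt m\Delta_T$. By \eqref{noise}, $\hat\mu=O_p(\Delta')$. Since only $o(K)$ weights differ from one, \eqref{noise} also gives
\[
\frac1{K\Delta'}\sum_{k\le Ks}(Y_k-\bar Y)\to_p\Lambda(s),\qquad \tr M=d+o_p(K^2\Delta'^2).
\]
In both cases $K\Delta'\to\infty$. For $s$ with $\Lambda(s)\ne0$, we conclude that
\[
\hat A_T\ge(\tr M)^{-1/2}\Big|\sum_{k\le Ks}(Y_k-\bar Y)\Big|\to_p\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We may take $p=2$ and append independent standard normal coordinates. Let $s_t=1$ for $t\le T/2$ and $s_t=-1$ otherwise. With probability $1-\epsilon$, let $X_t$ be centered normal with unit variances and correlation $s_t\varrho$. With probability $\epsilon$, let $X_t=\pm(y,s_ty)'$ with a symmetric random sign. The means are zero, the variances are $1-\epsilon+\epsilon y^2$, and the covariance is $s_t((1-\epsilon)\varrho+\epsilon y^2)$.

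Put $\Delta=\Delta_T$ in (i) and $\Delta=\kappa/\sqrt T$ in (ii), and let $\epsilon=\Delta^{\nu/(\nu-2)}$. For (i), take $\varrho=0$ and $\epsilon y^2=(1-\epsilon)\Delta/(1-\Delta)$, which gives the correlation $s_t\Delta$. For (ii), take $\varrho=-\Delta$ and $\epsilon y^2=(1-\epsilon)\Delta$, which gives the correlation zero. In both cases, $\epsilon y^\nu\le\epsilon^{1-\nu/2}(2\Delta)^{\nu/2}=2^{\nu/2}$. The total variation distance from the uncontaminated sample is at most $T\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit}]
We perturb the innovations, in the spirit of Chatterjee (2019). The assumption and the Cauchy--Schwarz inequality give $\sum_t\|U_t^*-U_t\|_1<\infty$, so $D$ is integrable.

Let $\varphi$ be continuously differentiable with bounded derivative $\dot\varphi$, and let it agree near zero with the map $\bar U_\I\mapsto\hat\rho(\I)$. By the ergodic theorem, $\bar U_{\I_1}\to_p0$. If \eqref{nondeg} fails, then along a subsequence there are unit vectors $\lambda_m\to\lambda$ and numbers $x_m$ with
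\[
W_m:=\sqrt m\,\lambda_m'\varphi(\bar U_{\I_1})-x_m\to_p0 .
\]

Let $(\varepsilon_t^*)$ be an independent copy of $(\varepsilon_t)$, and let $\Theta_j$ exchange $\varepsilon_j$ and $\varepsilon_j^*$. This is a measure-preserving involution. Since $\lambda'D$ is not almost surely zero, martingale convergence provides an integer $L$ and an event $\mathcal A$, depending only on $(\varepsilon_t,\varepsilon_t^*)_{|t|\le L}$, with $v:=\E(\lambda'D\,1_{\mathcal A})\ne0$.

Let $\mathcal A_j$ be the shift of $\mathcal A$ to time $j$, and put $\chi_j=1_{\mathcal A_j}\circ\Theta_j-1_{\mathcal A_j}$. Let $j$ run through the multiples of $2L+1$ in $[1,m/2]$. These $\chi_j$ are independent, centered and bounded, and $\tanh W_m\to0$ in $L_2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{zero}
m^{-1/2}\sum_j\E(\chi_j\tanh W_m)\to0 .
\end{equation}
On the other hand, $\E(\chi_j\tanh W_m)=\E\{1_{\mathcal A_j}(\tanh(W_m\circ\Theta_j)-\tanh W_m)\}$. By the mean value theorem,
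\[
\sqrt m\,\big(\tanh(W_m\circ\Theta_j)-\tanh W_m\big)=\tanh'(\tilde W)\,\lambda_m'\dot\varphi(\tilde U)\sum_{t=j}^m(U_t\circ\Theta_j-U_t).
\]
The intermediate points $\tilde W$ and $\tilde U$ tend to zero in probability, uniformly in $j$. The sums are dominated by shifts of the integrable variable $\sum_t|U_t^*-U_t|$. Hence $\sqrt m\,\E(\chi_j\tanh W_m)\to v$ uniformly in $j$. The left side of \eqref{zero} therefore tends to $v/(4L+2)\ne0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{models}]
In both models, replacing some or all innovations before time $t-l$ by independent copies changes $X_t$ by a geometrically small amount in $L_2$. In (ii), this holds because the expected absolute difference of the conditional variances contracts by the factor $\kappa_{i1}+\kappa_{i2}$ at each step, and $|\sigma-\tilde\sigma|^2\le|\sigma^2-\tilde\sigma^2|$. This gives Assumption \ref{A2} with $V_t=\varepsilon_t$, and the summability in Theorem \ref{crit}. It remains to show that $\lambda'D=0$ almost surely implies $\lambda=0$.

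(i) Absorb the standardization into the $A_j$, and put $A_j=0$ for $j<0$. Write $\lambda'\psi_t=Z_t'\Psi Z_t$, where the symmetric matrix $\Psi$ has off-diagonal entries $\lambda_{ij}/2$. With $Q_h=\sum_tA_t'\Psi A_{t-h}$,
\[
\lambda'D=\varepsilon_0^{*\prime}Q_0\varepsilon_0^*-\varepsilon_0'Q_0\varepsilon_0+2(\varepsilon_0^*-\varepsilon_0)'\sum_{h\ne0}Q_h\varepsilon_h .
\]
This is a polynomial in $\varepsilon_0^*$, which has a density. So $Q_0=0$ and $\sum_{h\ne0}Q_h\varepsilon_h=0$ almost surely, whence all $Q_h$ vanish. For $A(z)=\sum_jA_jz^j$, this means that $A(z)'\Psi A(\bar z)=0$ on the unit circle. Since $\det A(0)\ne0$, the maximum principle shows that $A(z)$ is nonsingular somewhere on the circle. Hence $\Psi=0$ and $\lambda=0$.

(ii) Multiply the components of $\varepsilon_0^*$ by signs $s_1,\ldots,s_p$. This preserves null sets because the density is positive. It changes neither the $X_t^*$ with $t\ge1$ nor the squares at $t=0$. So, almost surely, $\sum_{i<j}\lambda_{ij}s_is_jZ_{i,0}^*Z_{j,0}^*$ does not depend on the signs. This forces $\lambda_{ij}Z_{i,0}^*Z_{j,0}^*=0$ for all $i<j$, and hence $\lambda=0$.
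\end{proof}

\end{document}
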